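\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\clD}{\overline{D}}
\DeclareMathOperator{\dv}{div}

\title{Optimal error estimates for filtered gradient flows on the Wasserstein space in topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okazaki and Yamada introduced a filtered Wasserstein gradient flow for optimizing a mass distribution. On convex $C^3$-domains they showed that its $\cW_2$-distance from the unfiltered flow is $O(\eta^{1/2-\gamma})$. Here $\eta$ is the strength of the filter, and the constant depends on a second parameter $\ep$, which mollifies the coefficient of the filter. In this article, we prove that the error is $O(\eta)$, even in $\cW_\infty$, on every bounded $C^3$-domain and every box, and that this order is optimal. We also determine the joint dependence on the two parameters: for every non-constant objective function and small $\ep$, the worst error over initial distributions is comparable to $\min\{1,\eta\ep^{-1-d/2}\}$ in dimension $d$. Finally, for smooth positive initial densities on a box, we show that the error is $O(\eta)$ uniformly in $\ep$, both in $\cW_\infty$ and in every Sobolev norm.
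\end{abstract}

\begin{flushleft}
{\bf MSC2020 Subject Classifications: 35Q93, 49Q22, 35B25}
\end{flushleft}

\section{Introduction}
Topology optimization asks how material should be placed in a design domain $D\subset\R^d$ so that the resulting structure performs best. In density-based approaches such as the SIMP method \cite{Bendsoe}, the unknown is a density function, and some smoothing is needed both for the existence of minimizers and for stable computations. Bourdin \cite{Bourdin} analyzed smoothing by convolution, and Lazarov and Sigmund \cite{LS} proposed filters given by Helmholtz-type equations. A filter applied to the sensitivity changes the direction of descent, so one would like to know how far it moves the path of the optimization.

When the total mass is prescribed, designs may be regarded as probability measures, as in the work of Bouchitt\'e and Buttazzo \cite{BB}. Okazaki and Yamada \cite{OY24,OY} proposed updating such designs by Wasserstein gradient flows. In \cite{OY}, the objective function is relaxed by the Neumann heat semigroup $p_t$, and its sensitivity $S[\mu]$ is then replaced with the solution $S^\eta[\mu]$ of
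\[
S^\eta[\mu]-\eta\dv\big(p_\ep\mu\,\nabla S^\eta[\mu]\big)=S[\mu]\ \text{in }D,\qquad \partial_\bn S^\eta[\mu]=0\ \text{on }\partial D.
\]
Let $\mu_t$ and $\mu^\eta_t$ be the flows driven by $-\nabla S$ and $-\nabla S^\eta$ from a common initial distribution $\bar\mu$. Theorem 4.5 in \cite{OY} states that, if $D$ is convex with $C^3$-boundary, then for each $\gamma\in(0,\frac12)$,
\begin{equation}\label{old}
\cW_2(\mu_t,\mu^\eta_t)\le A\eta^{\frac12-\gamma}te^{At},
\end{equation}
where $A$ depends on $\gamma$ and $\ep$. To our knowledge, this is the only error estimate available for this flow. The dependence on $\ep$ matters in practice, because the computations in \cite{OY} use $\ep=10^{-7}$ and $\eta\ge10^{-4}$. They are also performed on rectangles, to which \eqref{old} does not apply.

Our purpose is to find the true size of this error. In Theorem \ref{upper}, we replace $\eta^{1/2-\gamma}$ with $\eta$ and $\cW_2$ with $\cW_\infty$, and we make the exponential rate independent of $\ep$. The domain may be any bounded $C^3$-domain or a box. Theorem \ref{lowerfixed} shows that the order $\eta$ is exact for every fixed $\ep$. In Theorem \ref{lower}, we obtain the two-sided estimate
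\begin{equation}\label{twosided}
c\min\{1,\eta\ep^{-1-\frac d2}\}\le\sup_{\bar\mu}\sup_{t\in[0,T]}\cW_p(\mu_t,\mu^\eta_t)\le C\min\{1,\eta\ep^{-1-\frac d2}\}
\end{equation}
for all $p\in[1,\infty]$, all $\eta>0$ and all small $\ep$, provided only that the relaxed objective function is not constant. Thus, as $\ep\to0$, the filtered flow approximates the gradient flow for all initial distributions if and only if $\eta=o(\ep^{1+d/2})$. The obstruction is that the filter slows down concentrated mass. The computations in \cite{OY} lie far outside this range, but they start from the uniform density. Theorem \ref{uniform} treats that situation: for smooth positive initial densities on a box, the error is $O(\eta)$ with no relation imposed between $\eta$ and $\ep$.

Several of our tools have a history. The comparison of flows along characteristics is Dobrushin's argument \cite{Dobrushin}. Carrillo, Gwiazda and Skrzeczkowski \cite{CGS} recently gave general Wasserstein estimates of the same type, in which two velocities are evaluated at one measure. Such estimates reduce our problem to bounding $\nabla S^\eta-\nabla S$. For this, we replace the Schauder interpolation argument of \cite{OY} with Bernstein's method, in the form used by Oleinik for degenerate elliptic equations \cite{OR}, which needs no lower bound on $p_\ep\mu$. When $\ep$ is much smaller than $\eta$, the problem resembles the local limit of nonlocal conservation laws. There, Zumbrun \cite{Zumbrun} used the evenness of the kernel to prove convergence for smooth solutions, while Colombo, Crippa and Spinolo \cite{CCS} found counterexamples for rough data. We use the same symmetry in Lemma \ref{transport}, together with a further cancellation for the elliptic filter.

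Section \ref{prelim} collects facts on the heat semigroup and continuity equations. Section \ref{form} describes the optimization problems and shows that both flows are well-posed. We prove the upper bound in Section \ref{secupper}, the lower bounds in Section \ref{seclower}, and the estimate uniform in $\ep$ in Section \ref{secuniform}.

\section{Preliminary}\label{prelim}
Throughout, $D\subset\R^d$ is either a bounded connected open set with $C^3$-boundary or a box $\prod_{i=1}^d(0,l_i)$. In the second case, we extend functions by even reflection to the torus $\T=\prod_i\R/2l_i\mathbb{Z}$. The Neumann problems below then become problems on $\T$ with smooth data, and no argument at the boundary is needed.

Let $\cP(\clD)$ be the set of Borel probability measures on $\clD$. For $p\in[1,\infty]$, the distance $\cW_p(\mu,\nu)$ is the infimum of $\|x-y\|_{L^p(\pi)}$ over couplings $\pi$ of $\mu$ and $\nu$. It is non-decreasing in $p$, and $|\int\phi\,d(\mu-\nu)|\le\mathrm{Lip}(\phi)\cW_1(\mu,\nu)$. On our domains, $\mathrm{Lip}(\phi)\le C\|\nabla\phi\|_\infty$. The norms $C^k$ and $C^{k,\alpha}$ are taken over $\clD$ unless indicated otherwise.

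We write $L_av=\dv(a\nabla v)$. For $\eta>0$, a positive $a\in C^{1,1/2}(\clD)$ and $h\in C^{0,1/2}(\clD)$, the problem
\begin{equation}\label{res}
v-\eta L_av=h\ \text{in }D,\qquad\partial_\bn v=0\ \text{on }\partial D
\end{equation}
has a unique weak solution. By the maximum principle and Schauder theory \cite[Theorems 6.30 and 6.31]{GT}, it satisfies
\begin{equation}\label{schauder}
\|v\|_\infty\le\|h\|_\infty,\qquad\|v\|_{C^{2,1/2}}\le C\|h\|_{C^{0,1/2}},
\end{equation}
where $C$ depends only on $D$ and on upper bounds for $1/\eta$, $1/\inf a$ and $\|a\|_{C^{1,1/2}}$.

Let $p_t=e^{t\Delta}$ be the Neumann heat semigroup. Its kernel $p_t(x,y)$ is symmetric, continuous and strictly positive on $\clD\times\clD$. For a finite signed measure $\nu$ with total variation $\|\nu\|$, put $p_t\nu(x)=\int p_t(x,y)\,\nu(dy)$. For $t\in(0,1]$ and $j\ge0$, we have
\begin{equation}\label{known}
\|p_t\nu\|_\infty\le Ct^{-\frac d2}\|\nu\|,\quad
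\|\nabla p_t\nu\|_\infty\le Ct^{-\frac{d+1}2}\|\nu\|,\quad
\|\Delta^jp_t\nu\|_{L^1}\le C_jt^{-j}\|\nu\|.
\end{equation}
The second bound is \cite[Theorems 1.1 and 1.2]{WY}. The other two follow from the Gaussian upper bound and the analyticity of $p_t$ on $L^1$; see \cite[Chapters 6 and 7]{Ouhabaz}. We set $G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ and $G=G_1$.

\begin{lem}\label{heat}
\begin{enumerate}
\item For $t>0$, $j\ge0$ and $k=0,1,2$, the function $\Delta^jp_t\nu$ satisfies the Neumann condition and
\[
\|\Delta^jp_t\nu\|_{C^k}\le C_j(t\wedge1)^{-j-\frac{d+k}2}\|\nu\|.
\]
\item For $\mu,\nu\in\cP(\clD)$, we have $\|p_t\mu-p_t\nu\|_{C^2}\le C(t)\cW_1(\mu,\nu)$.
\item For compact $K\subset D$, we have $\sup_{x,y\in K}|p_t(x,y)-G_t(x-y)|\to0$ as $t\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) We may assume $t\le1$ and $\|\nu\|=1$. Put $v=\Delta^jp_t\nu=p_{t/2}\Delta^jp_{t/2}\nu$. The cases $k=0,1$ follow from \eqref{known}. Interpolating between them gives $\|v-\Delta v\|_{C^{0,1/2}}\le Ct^{-j-d/2-5/4}$. Since $v$ lies in the domain of the Neumann Laplacian, \eqref{schauder} gives the same bound for $\|v\|_{C^{2,1/2}}$. Now use $\|v\|_{C^2}\le C\|v\|_\infty^{1/5}\|v\|_{C^{2,1/2}}^{4/5}$.

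(2) The functions $p_{t/2}(x,\cdot)$ are Lipschitz uniformly in $x$, so $\|p_{t/2}(\mu-\nu)\|_\infty\le C(t)\cW_1(\mu,\nu)$. Apply $p_{t/2}$ once more and use (1).

(3) Take $\chi\in C_c^\infty(D)$ equal to $1$ near $K$. For $y\in K$, the function $\chi G_t(\cdot-y)$ solves the Neumann heat equation with initial value $\delta_y$ and a source which is bounded uniformly in $t\in(0,1]$ and $y$. By Duhamel's formula, it differs from $p_t(\cdot,y)$ by $O(t)$.
\end{proof}

We call a map $V\colon\cP(\clD)\to C^1(\clD;\R^d)$ \emph{admissible with constant $A$} if each $V[\mu]$ is tangent to $\partial D$ (to every face, for a box) and
\[
|V[\mu](x)-V[\nu](y)|\le A\big(|x-y|+\cW_1(\mu,\nu)\big).
\]
A solution of $\partial_t\mu_t+\dv(\mu_tV[\mu_t])=0$ is a narrowly continuous curve in $\cP(\clD)$ which satisfies this equation in the sense of distributions on $(0,\infty)\times\R^d$. The next lemma is standard; see \cite{Dobrushin}.

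\begin{lem}\label{flow}
Let $V$ be admissible with constant $A$, and let $\bar\mu\in\cP(\clD)$. There is a unique solution with $\mu_0=\bar\mu$. It is given by $\mu_t=(X_t)_\sharp\bar\mu$, where $X_t$ is the flow of $V[\mu_t]$, and $X_t(D)=D$. If $\tilde V$ is admissible with any constant, and $\tilde\mu_t=(\tilde X_t)_\sharp\bar\mu$ is the corresponding solution, then
\begin{equation}\label{stab}
\cW_\infty(\mu_t,\tilde\mu_t)\le\|X_t-\tilde X_t\|_{L^\infty(\bar\mu)}\le e^{2At}\int_0^t\|\tilde V[\tilde\mu_s]-V[\tilde\mu_s]\|_{L^\infty(\tilde\mu_s)}\,ds.
\end{equation}
\end{lem}
\begin{proof}
For a given continuous curve $\nu_t$, the field $V[\nu_t]$ is Lipschitz and tangent to the boundary, so its flow preserves $D$ and $\clD$. The push-forward of $\bar\mu$ by this flow is the only solution of the linear continuity equation \cite[Section 8.1]{AGS}. By Gronwall's inequality, the resulting map on curves is a contraction for $\sup_t\cW_1$ on a time interval depending only on $A$. This gives global existence and uniqueness.

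Let $e(t)$ be the middle term of \eqref{stab}. The coupling $(X_t,\tilde X_t)_\sharp\bar\mu$ shows that $\cW_1(\mu_t,\tilde\mu_t)\le\cW_\infty(\mu_t,\tilde\mu_t)\le e(t)$. Subtracting the equations for the two flows, we get
\[
e(t)\le\int_0^t\Big(2Ae(s)+\|\tilde V[\tilde\mu_s]-V[\tilde\mu_s]\|_{L^\infty(\tilde\mu_s)}\Big)ds,
\]
and Gronwall's inequality gives \eqref{stab}.
\end{proof}

\section{Formulation of mass optimization}\label{form}
\subsection{Heat conduction and linear elastic structures}
We treat the two problems of \cite{OY} together. Let $\Gamma_0\subset\partial D$ have positive surface measure, and let $H$ be the space of $H^1$-functions on $D$ whose trace vanishes on $\Gamma_0$. For heat conduction, these functions are scalar and $\cE(u,v)=\nabla u\cdot\nabla v$. For elasticity, they are $\R^d$-valued and
\[
\cE(u,v)=2k_1\nabla^{\rm sym}u:\nabla^{\rm sym}v+k_2\dv u\dv v,\qquad k_1,k_2>0.
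\]
In both cases $\int_D\cE(u,u)\,dx$ is coercive on $H$, by the inequalities of Poincar\'e and Korn. Fix a load $\ell\in H^*$, for instance $\ell(v)=\int_Df\cdot v+\int_{\Gamma_1}g\cdot v$ with $\Gamma_1\subset\partial D\setminus\Gamma_0$. Fix also a positive function $\kappa\in C^1((0,\infty))$ with locally Lipschitz derivative. For a density $\rho$ bounded above and away from zero, define the state $u_\rho\in H$ and the objective function $J$ by
\[
\int_D\kappa(\rho)\cE(u_\rho,v)\,dx=\ell(v)\quad(v\in H),\qquad J(\rho)=\tfrac12\ell(u_\rho).
\]
For fixed $\delta>0$, the relaxed objective function and its sensitivity are
\[
J_\delta(\mu)=J(p_\delta\mu),\qquad S[\mu]=p_\delta\cT_\mu,\qquad\cT_\mu=-\tfrac12\kappa'(p_\delta\mu)\cE(u_{p_\delta\mu},u_{p_\delta\mu}).
\]
In \cite{OY}, the sensitivity is denoted by $S_\delta[\mu]$ and is written without the factor $-\frac12$. All our error estimates hold, with the same proofs, for any non-zero multiple of $S$.

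From now on, constants may depend on $D,\Gamma_0,\cE,\ell,\kappa$ and $\delta$. They do not depend on $\eta$, $\ep$ or the measures involved unless we say so. The next proposition is essentially contained in \cite[Section 4]{OY}.

\begin{prop}\label{sens}
For each $j\ge0$ and all $\mu,\nu\in\cP(\clD)$,
\begin{equation}\label{Sbound}
\|\Delta^jS[\mu]\|_{C^2}\le C_j,\qquad\|\Delta^j(S[\mu]-S[\nu])\|_{C^2}\le C_j\cW_1(\mu,\nu).
\end{equation}
Moreover, $\partial_\bn S[\mu]=0$, and along $\nu_\tau=(1-\tau)\mu+\tau\nu$ we have
\begin{equation}\label{variation}
\frac d{d\tau}J_\delta(\nu_\tau)=\int_{\clD}S[\nu_\tau]\,d(\nu-\mu).
\end{equation}
\end{prop}
\begin{proof}
The densities $\rho=p_\delta\mu$ and $\rho'=p_\delta\nu$ take values in a fixed compact subset of $(0,\infty)$. Hence $\|u_\rho\|_{H^1}\le C$. Taking $v=u_\rho-u_{\rho'}$ in
\[
\int_D\kappa(\rho)\cE(u_\rho-u_{\rho'},v)\,dx=\int_D(\kappa(\rho')-\kappa(\rho))\cE(u_{\rho'},v)\,dx
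\]
gives $\|u_\rho-u_{\rho'}\|_{H^1}\le C\|\rho-\rho'\|_\infty\le C\cW_1(\mu,\nu)$. Therefore $\|\cT_\mu\|_{L^1}\le C$ and $\|\cT_\mu-\cT_\nu\|_{L^1}\le C\cW_1(\mu,\nu)$. Lemma \ref{heat} now yields \eqref{Sbound} and the boundary condition. Testing each state equation with the other state, we find
\[
J(\rho')-J(\rho)=-\frac12\int_D(\kappa(\rho')-\kappa(\rho))\cE(u_\rho,u_{\rho'})\,dx.
\]
This identity and the symmetry of $p_\delta$ imply \eqref{variation}.
\end{proof}

\subsection{Filtered gradient flows}
For $\eta,\ep>0$, let $S^\eta[\mu]$ be the solution of \eqref{res} with $a=p_\ep\mu$ and $h=S[\mu]$. The gradient flow and the filtered gradient flow are
\begin{equation}\label{flows}
\partial_t\mu_t=\dv(\mu_t\nabla S[\mu_t]),\qquad\partial_t\mu^\eta_t=\dv(\mu^\eta_t\nabla S^\eta[\mu^\eta_t]),\qquad\mu_0=\mu^\eta_0=\bar\mu.
\end{equation}

\begin{prop}
The maps $-\nabla S$ and $-\nabla S^\eta$ are admissible, the latter with a constant depending on $\eta$ and $\ep$. In particular, both equations in \eqref{flows} have unique global solutions.
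\end{prop}
\begin{proof}
For $S$, use Proposition \ref{sens}. For fixed $\eta$ and $\ep$, Lemma \ref{heat} and \eqref{schauder} bound $S^\eta[\mu]$ in $C^{2,1/2}$ uniformly in $\mu$. The difference $S^\eta[\mu]-S^\eta[\nu]$ solves \eqref{res} with $a=p_\ep\mu$ and
\[
h=S[\mu]-S[\nu]+\eta\dv\big((p_\ep\mu-p_\ep\nu)\nabla S^\eta[\nu]\big).
\]
By Lemma \ref{heat}(2) and \eqref{Sbound}, $\|h\|_{C^{0,1/2}}\le C(\eta,\ep)\cW_1(\mu,\nu)$. Apply \eqref{schauder} again.
\end{proof}

We shall use the notation
\[
w[\mu]=S^\eta[\mu]-S[\mu],\qquad F[\mu]=L_{p_\ep\mu}S[\mu],\qquad\lambda=\eta\,(\ep\wedge1)^{-1-\frac d2}.
\]
Then
\begin{equation}\label{weq}
w[\mu]-\eta L_{p_\ep\mu}w[\mu]=\eta F[\mu]\ \text{in }D,\qquad\partial_\bn w[\mu]=0\ \text{on }\partial D.
\end{equation}

\section{Error estimate for arbitrary initial distributions}\label{secupper}
The coefficient $p_\ep\mu$ can be exponentially small in $1/\ep$. We therefore need a gradient estimate for \eqref{res} which does not involve $\inf a$. Note that no boundary condition is imposed on $h$ below.

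\begin{lem}\label{bernstein}
There exists $c_D>0$, depending only on $D$, with the following property. Let $a\in C^2(\clD)\cap C^\infty(D)$ be positive with $\partial_\bn a=0$, and let $h\in C^1(\clD)\cap C^\infty(D)$. For a box, assume that $a$ and $h$ are smooth on $\T$. If $\eta\|a\|_{C^2}\le c_D$, then the solution of \eqref{res} satisfies
\[
\|\nabla v\|_\infty\le2\|\nabla h\|_\infty.
\]
\end{lem}
\begin{proof}
Put $N=\|a\|_{C^2}$. We first check that Glaeser's inequality holds up to the boundary:
\begin{equation}\label{glaeser}
|\nabla a|^2\le CNa\quad\text{on }\clD.
\end{equation}
Reflection across $\partial D$ along the normals is a $C^2$-map near $\partial D$. Since $\partial_\bn a=0$, the reflected extension of $a$ is $C^{1,1}$. After multiplication by a cutoff, we obtain a non-negative extension of $a$ to $\R^d$ whose gradient is $CN$-Lipschitz. For a box, take the periodic extension. Then $0\le a(x)+\nabla a(x)\cdot y+CN|y|^2$ for every $y\in\R^d$, and minimizing in $y$ gives \eqref{glaeser}.

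Let $z=\frac12|\nabla v|^2$, which belongs to $C^1(\clD)\cap C^\infty(D)$. Direct differentiation gives
\[
\nabla v\cdot\nabla L_av=L_az-a|\nabla^2v|^2+(\nabla a\cdot\nabla v)\Delta v+\nabla^2a(\nabla v,\nabla v).
\]
Since $|\Delta v|\le\sqrt d\,|\nabla^2v|$, we have
\[
(\nabla a\cdot\nabla v)\Delta v\le a|\nabla^2v|^2+\frac{d|\nabla a|^2}{4a}|\nabla v|^2.
\]
Thus $\nabla v\cdot\nabla L_av\le L_az+CNz$ by \eqref{glaeser}. The equation gives $2z=\nabla h\cdot\nabla v+\eta\nabla v\cdot\nabla L_av$, and $\nabla h\cdot\nabla v\le z+\frac12|\nabla h|^2$. Hence
\begin{equation}\label{zineq}
z\le\tfrac12\|\nabla h\|_\infty^2+\eta L_az+C\eta Nz\quad\text{in }D.
\end{equation}

On $\partial D$, differentiate $\nabla v\cdot\bn=0$ in the tangential direction $\nabla v$. This gives $|\partial_\bn z|\le2Kz$, where $K$ bounds the absolute values of the principal curvatures. Choose $\psi\in C^2(\clD)$ with $1\le\psi\le2$ and $\partial_\bn\psi>2K\psi$ on $\partial D$. A suitable function of the distance to $\partial D$ has these properties. For a box, take $\psi=1$ on $\T$.

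Let $M=\max z/\psi$, and assume $M>0$. The function $z-M\psi$ attains its maximum $0$ at some point $x_0$. If $x_0$ were a boundary point, we would have
\[
0\le\partial_\bn(z-M\psi)(x_0)<2K(z-M\psi)(x_0)=0.
\]
So $x_0$ is an interior point. At $x_0$ we have $L_az\le ML_a\psi\le CNM$ and $M\le z\le2M$. Now \eqref{zineq} yields $M\le\frac12\|\nabla h\|_\infty^2+C\eta NM$. If $c_D$ is small, then $M\le\|\nabla h\|_\infty^2$. The lemma follows because $|\nabla v|^2=2z\le4M$.
\end{proof}

\begin{thm}\label{upper}
There exist $A,\lambda_0>0$, independent of $\eta$ and $\ep$, such that the following statements hold for all $\bar\mu\in\cP(\clD)$ and $t\ge0$.
\begin{enumerate}
\item If $\lambda=\eta(\ep\wedge1)^{-1-d/2}\le\lambda_0$, then
\[
\cW_\infty(\mu_t,\mu^\eta_t)\le A\lambda\,te^{At}.
\]
\item For each $\ep>0$, there exists $A_\ep>0$ such that, for all $\eta>0$,
\[
\cW_\infty(\mu_t,\mu^\eta_t)\le A_\ep\,\eta\,te^{At}.
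\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\mu\in\cP(\clD)$ and $a=p_\ep\mu$. Lemma \ref{heat} gives $\eta\|a\|_{C^2}\le C\lambda$. Since $F[\mu]=a\Delta S[\mu]+\nabla a\cdot\nabla S[\mu]$, it follows from \eqref{Sbound} that $\eta\|\nabla F[\mu]\|_\infty\le C\lambda$. For small $\lambda_0$, we can apply Lemma \ref{bernstein} to \eqref{weq} and obtain
\begin{equation}\label{wbound}
\|\nabla w[\mu]\|_\infty\le C\lambda\qquad\text{if }\lambda\le\lambda_0.
\end{equation}
Assertion (1) follows from \eqref{stab} with $V=-\nabla S$ and $\tilde V=-\nabla S^\eta$.

Now fix $\ep$. If $\lambda>\lambda_0$, then $\eta$ is bounded below in terms of $\ep$, and \eqref{schauder} gives $\|\nabla w[\mu]\|_\infty\le C(\ep)\le C'(\ep)\eta$. Together with \eqref{wbound} and \eqref{stab}, this proves (2).
\end{proof}

\section{Optimality of the error estimate}\label{seclower}
\subsection{Optimality for a fixed mollification parameter}
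We begin by identifying the leading term of the filter away from the boundary.

\begin{lem}\label{interior}
Let $B=B(0,R)$ and $0<\tau\le R^2$. Suppose that $a,F,Q$ are smooth on $\overline B$, that $Q-\tau L_aQ=F$ in $B$, and that $1/\inf_B a$, $\|a\|_{C^1(\overline B)}$, $\|F\|_{C^2(\overline B)}$ and $\sup_B|Q|$ are at most $M$, with $a>0$. Then
\[
|\nabla Q(0)-\nabla F(0)|\le C(d,M,R)\sqrt\tau.
\]
\end{lem}
\begin{proof}
The function $Z=Q-F$ satisfies $|Z|\le2M$ and $Z-\tau L_aZ=\tau L_aF$. For large $C$, the function $2MR^{-2}|y|^2+C\tau$ is a supersolution of the equations for $\pm Z$, and it dominates $|Z|$ on $\partial B$. So it dominates $|Z|$ in $B$. It follows that $\tilde Z(y)=\tau^{-1}Z(\sqrt\tau y)$ is bounded by a constant on the unit ball. This function solves
\[
\tilde Z-\dv\big(a(\sqrt\tau y)\nabla\tilde Z\big)=(L_aF)(\sqrt\tau y).
\]
The interior gradient estimate \cite[Theorem 8.32]{GT} gives $|\nabla\tilde Z(0)|\le C$, which is the claim.
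\end{proof}

\begin{thm}\label{lowerfixed}
Fix $\ep>0$. Suppose that $\bar\mu$ has support $\clD$, that $\bar\mu(\partial D)=0$, and that $S[\bar\mu]$ is not constant. Then there exist $c,t_0>0$, depending on $\ep$ and $\bar\mu$, such that
\[
\liminf_{\eta\to0}\eta^{-1}\cW_1(\mu_t,\mu^\eta_t)\ge ct\qquad\text{for }t\in[0,t_0].
\]
\end{thm}
\begin{proof}
Constants in this proof may depend on $\ep$ and $\bar\mu$. We have
\[
\int_DF[\bar\mu]\,dx=0,\qquad\int_DF[\bar\mu]S[\bar\mu]\,dx=-\int_Dp_\ep\bar\mu\,|\nabla S[\bar\mu]|^2dx<0.
\]
Thus $F[\bar\mu]$ is not constant, and $\int|\nabla F[\bar\mu]|^2d\bar\mu>0$. Approximating $F[\bar\mu]$ in $C^1(\clD)$, we find $\phi\in C_c^\infty(\R^d)$ such that
\[
\Phi(\mu):=\int\nabla\phi\cdot\nabla F[\mu]\,d\mu
\]
is positive at $\bar\mu$. The functional $\Phi$ is continuous by Lemma \ref{heat}(2) and \eqref{Sbound}.

The map $\mu\mapsto\int\nabla\phi\cdot\nabla S[\mu]\,d\mu$ is $\cW_1$-Lipschitz. Hence \eqref{flows} and Theorem \ref{upper} give, for $t\le1$,
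\[
\frac1\eta\int\phi\,d(\mu_t-\mu^\eta_t)=\int_0^t\!\!\int\Big(\nabla\phi\cdot\frac{\nabla w[\mu^\eta_s]}\eta\Big)(X^\eta_s(x))\,\bar\mu(dx)\,ds+O(t^2),
\]
where $X^\eta_s$ is the flow map of the filtered equation. The integrand is bounded for small $\eta$, by \eqref{wbound}.

By \eqref{schauder}, $\eta^{-1}w[\mu]$ is uniformly bounded. By Lemma \ref{heat}, \eqref{Sbound} and interior elliptic estimates, $F[\mu]$ is bounded in $C^2_{\rm loc}(D)$ uniformly in $\mu$. Lemma \ref{interior} therefore shows that $\eta^{-1}\nabla w[\mu]\to\nabla F[\mu]$ locally uniformly in $D$ and uniformly in $\mu$. For $\bar\mu$-a.e.\ $x$, we also have $X^\eta_s(x)\to X_s(x)\in D$ by \eqref{stab}. By dominated convergence, the double integral tends to $\int_0^t\Phi(\mu_s)\,ds$. This is at least $\frac12\Phi(\bar\mu)t$ for small $t$. Since $\phi$ is Lipschitz, the theorem follows.
\end{proof}

\begin{ex}\label{example}
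Consider heat conduction with a constant source $f\ne0$, and assume $\kappa'(1/|D|)\ne0$. Let $\bar\mu$ be uniform, and let $u$ be its state. Then $\Delta u$ is a non-zero constant, so $\Delta|\nabla u|^2=2|\nabla^2u|^2>0$ in $D$. Hence $\cT_{\bar\mu}$ is not constant. As $p_\delta$ is injective and fixes constants, $S[\bar\mu]$ is not constant either. Thus Theorem \ref{lowerfixed} applies, and $J_\delta$ is not constant by \eqref{variation}.
\end{ex}

\subsection{Optimality in both parameters}
We next examine the action of the filter on point masses. Fix masses $m_1,\dots,m_N>0$ with sum $1$, points $x_1^*,\dots,x_N^*$, and $r>0$ such that the closed balls $\overline B(x_i^*,2r)$ are disjoint and contained in $D$. Put
\[
\cK=\Big\{\sum_{i=1}^Nm_i\delta_{x_i}\ \Big|\ |x_i-x_i^*|\le r\ \text{for all }i\Big\}.
\]

\begin{lem}\label{blowup}
Let $(\eta_n,\ep_n)$ be parameters with $\ep_n\to0$ and $\lambda_n=\eta_n\ep_n^{-1-d/2}\to\lambda_*\in[0,\infty]$. Let $\mu_n=\sum_jm_j\delta_{x_{j,n}}\in\cK$ converge to $\mu=\sum_jm_j\delta_{x_j}$, and let $w_n$ be $w[\mu_n]$ for the parameters $(\eta_n,\ep_n)$. Then, for each $i$, there exists $\beta\in(0,\infty)$ such that
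\[
\lim_{n\to\infty}\frac{\nabla w_n(x_{i,n})}{1\wedge\lambda_n}=-\beta\,\nabla S[\mu](x_i).
\]
\end{lem}
\begin{proof}
Put $m=m_i$ and $\xi=\nabla S[\mu](x_i)$. In the variable $y$ defined by $x=x_{i,n}+\sqrt{\ep_n}\,y$, the domain becomes a set $D_n$, on which we define
\[
a_n(y)=\ep_n^{d/2}p_{\ep_n}\mu_n(x),\qquad W_n(y)=\ep_n^{-1/2}w_n(x),\qquad\xi_n(y)=\nabla S[\mu_n](x).
\]
Then $\nabla W_n(0)=\nabla w_n(x_{i,n})$ and $\int_{D_n}a_n\,dy=1$. Equation \eqref{weq} becomes
\begin{equation}\label{scaled}
W_n-\lambda_nL_{a_n}W_n=\lambda_n\dv(a_n\xi_n),
\end{equation}
with $\partial_\bn W_n=\xi_n\cdot\bn=0$ on $\partial D_n$. In other words, $W_n$ minimizes
\[
I_n(W)=\int_{D_n}\big(\lambda_n^{-1}W^2+a_n|\nabla W+\xi_n|^2\big)\,dy
\]
over $H^1(D_n)$. Comparison with $W=0$ gives
\begin{equation}\label{L2}
\|W_n\|_{L^2(D_n)}^2\le C\lambda_n.
\end{equation}

By Lemma \ref{heat}(3), $a_n\to mG$ locally uniformly. By Lemma \ref{heat}(1), the functions $\nabla a_n$ and $\Delta^ja_n$, for each $j\ge0$, are bounded on $D_n$ uniformly in $n$. Interior elliptic estimates then show that $a_n\to mG$ in $C^\infty_{\rm loc}(\R^d)$. Similarly, \eqref{Sbound} shows that $\xi_n$ is bounded in $C^1(\overline{D_n})$ and tends to $\xi$ in $C^\infty_{\rm loc}(\R^d)$.

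\emph{Case $\lambda_*=0$.} The functions $F_n=\dv(a_n\xi_n)$ are uniformly bounded on $D_n$ and converge to $m\xi\cdot\nabla G$ in $C^\infty_{\rm loc}$. By the maximum principle, $W_n/\lambda_n$ is uniformly bounded. Lemma \ref{interior} with $\tau=\lambda_n$ yields
\[
\lambda_n^{-1}\nabla W_n(0)\to m\nabla^2G(0)\xi=-\tfrac12mG(0)\xi.
\]

\emph{Case $0<\lambda_*<\infty$.} By \eqref{L2} and interior estimates, every subsequence of $W_n$ has a further subsequence converging in $C^2_{\rm loc}$ to a solution $W\in L^2(\R^d)$ of
\begin{equation}\label{cell}
W-m\lambda_*L_GW=-\tfrac12m\lambda_*(\xi\cdot y)G.
\end{equation}
Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R^d)$ equals $1$ on the unit ball. If $Z$ is the difference of two such solutions, testing with $\chi_R^2Z$ gives
\[
\int\chi_R^2Z^2\,dy\le m\lambda_*\int G|\nabla\chi_R|^2Z^2\,dy\to0\qquad(R\to\infty).
\]
So $W$ is unique, and the whole sequence converges. If $\xi=0$, then $W=0$ and we are done.

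If $\xi\ne0$, uniqueness shows that $W$ is odd under the reflection across $\xi^\perp$. In particular, $W$ vanishes on $\xi^\perp$, and $\nabla W(0)$ is parallel to $\xi$. On the half-space $\{\xi\cdot y>0\}$, the right-hand side of \eqref{cell} is negative. Testing there with $\chi_R^2W^+$ shows, as above, that $W\le0$. The strong maximum principle gives $W<0$ in this half-space, and Hopf's lemma gives $\xi\cdot\nabla W(0)<0$.

\emph{Case $\lambda_*=\infty$.} Let $y_{j,n}$ be the point corresponding to $x_{j,n}$, and insert in $I_n$ the function
\[
-\sum_j\chi_R(y-y_{j,n})\,\nabla S[\mu](x_j)\cdot(y-y_{j,n}).
\]
For fixed $R$ and large $n$, the summands have disjoint supports. The $L^2$-norm of this function is then independent of $n$, and its gradient is bounded independently of $R$ and $n$. On the balls $B(y_{j,n},R)$, its gradient plus $\xi_n$ tends to zero uniformly. The integral of $a_n$ outside these balls tends to $1-\int_{B(0,R)}G$. Therefore
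\[
\limsup_{n\to\infty}I_n(W_n)\le C\Big(1-\int_{B(0,R)}G\,dy\Big).
\]
Letting $R\to\infty$, we get $I_n(W_n)\to0$.

Write $\xi_n=\nabla\Sigma_n$ with $\Sigma_n(0)=0$. Let $k_n$ be the mean of $W_n+\Sigma_n$ on the unit ball $B$. By Poincar\'e's inequality, $U_n=W_n+\Sigma_n-k_n$ tends to $0$ in $L^2(B)$. By \eqref{scaled},
\[
L_{a_n}U_n-\lambda_n^{-1}U_n=\lambda_n^{-1}(k_n-\Sigma_n).
\]
Since $k_n=O(\sqrt{\lambda_n})$ by \eqref{L2}, the right-hand side tends to $0$ in $C^1(\overline B)$. Interior estimates give $\nabla U_n(0)\to0$, that is, $\nabla W_n(0)\to-\xi$.
\end{proof}

\begin{thm}\label{lower}
Assume that $J_\delta$ is not constant on $\cP(\clD)$. Then there exist a finitely supported $\bar\mu\in\cP(\clD)$ and $c,t_0,\ep_0>0$ such that
\begin{equation}\label{lowerbound}
\cW_1(\mu_t,\mu^\eta_t)\ge ct\min\{1,\eta\ep^{-1-\frac d2}\}
\end{equation}
for all $\eta>0$, $\ep\in(0,\ep_0]$ and $t\in[0,t_0]$. Consequently, for each $T>0$, there are positive constants for which \eqref{twosided} holds for all $p\in[1,\infty]$, $\eta>0$ and $\ep\in(0,\ep_0]$.
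\end{thm}
\begin{proof}
By \eqref{variation}, there exist $\nu\in\cP(\clD)$ and $x_1^*\in D$ with $\nabla S[\nu](x_1^*)\ne0$. Finitely supported measures in $D$ which have an atom at $x_1^*$ are dense in $\cP(\clD)$. By \eqref{Sbound}, we may thus replace $\nu$ with such a measure $\bar\mu=\sum_im_i\delta_{x_i^*}$. For small $r$, there is a unit vector $\omega$ such that $\omega\cdot\nabla S[\mu](x_1)>0$ for every $\mu=\sum_im_i\delta_{x_i}\in\cK$.

We claim that there exist $\ep_0\in(0,1]$ and $c_1,C_1>0$ such that
\begin{equation}\label{atoms}
\max_i|\nabla w[\mu](x_i)|\le C_1(1\wedge\lambda),\qquad-\omega\cdot\nabla w[\mu](x_1)\ge c_1(1\wedge\lambda)
\end{equation}
for all $\mu\in\cK$, $\eta>0$ and $\ep\le\ep_0$. Otherwise, we could choose a counterexample to $(\ep_0,c_1,C_1)=(1/n,1/n,n)$ for every $n$. Since $\cK\times[0,\infty]$ is compact, a subsequence would contradict Lemma \ref{blowup}.

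Write $\mu_t=\sum_im_i\delta_{x_i(t)}$ and $\mu^\eta_t=\sum_im_i\delta_{x^\eta_i(t)}$. While these measures lie in $\cK$, the speeds of their atoms are uniformly bounded, by \eqref{Sbound} and \eqref{atoms}. So both remain in $\cK$ up to a time $t_0>0$ independent of $\eta$ and $\ep$. On $[0,t_0]$, \eqref{stab} and \eqref{atoms} give
\[
\max_i|x^\eta_i(t)-x_i(t)|\le Ct(1\wedge\lambda).
\]
It follows that
\begin{align*}
\frac d{dt}\,\omega\cdot(x^\eta_1-x_1)&=-\omega\cdot\nabla w[\mu^\eta_t](x^\eta_1)-\omega\cdot\big(\nabla S[\mu^\eta_t](x^\eta_1)-\nabla S[\mu_t](x_1)\big)\\
&\ge(c_1-Ct)(1\wedge\lambda).
\end{align*}
After decreasing $t_0$, we obtain $|x^\eta_1(t)-x_1(t)|\ge\frac12c_1t(1\wedge\lambda)$. The atom of $\mu_t$ closest to $x^\eta_1(t)$ is $x_1(t)$, so $\cW_1(\mu_t,\mu^\eta_t)\ge m_1|x^\eta_1(t)-x_1(t)|$. This proves \eqref{lowerbound}.

The upper bound in \eqref{twosided} follows from Theorem \ref{upper} when $\lambda\le\lambda_0$, and from $\cW_\infty\le\operatorname{diam}D$ otherwise.
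\end{proof}

\section{Error estimate uniform in the mollification parameter}\label{secuniform}
In this section, $D$ is a box and we work on $\T$. Fix an integer $s>\frac d2+1$. For integers $k\ge0$, put
\[
\langle f,g\rangle_k=\sum_{|\alpha|\le k}\int_\T\partial^\alpha f\,\partial^\alpha g\,dx,\qquad\|f\|_k^2=\langle f,f\rangle_k.
\]
Recall that $H^{s-1}$ and $H^s$ are algebras, that $H^s\subset C^1$, and that $p_\ep$ is a contraction for each $\|\cdot\|_k$. We set $p_0=I$.

Since we want constants independent of $\ep$, we cannot use the smoothing effect of $p_\ep$. The equation for the difference of the two densities then contains terms which lose one derivative. The next two lemmas show that these terms are skew-symmetric up to bounded errors.

\begin{lem}\label{transport}
For every $\ep\ge0$, every smooth vector field $V$ and every smooth function $r$,
\[
|\langle V\cdot\nabla p_\ep r,r\rangle_s|\le C\|V\|_s\|r\|_s^2.
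\]
\end{lem}
\begin{proof}
For $|\alpha|\le s$, the Moser commutator estimate \cite[Proposition 2.1]{Majda} gives
\[
\|\partial^\alpha(V\cdot\nabla p_\ep r)-V\cdot\nabla p_\ep\partial^\alpha r\|_0\le C\|V\|_s\|r\|_s.
\]
It remains to show that $|\langle V\cdot\nabla p_\ep h,h\rangle_0|\le C\|\nabla V\|_\infty\|h\|_0^2$ for $h=\partial^\alpha r$. For $\ep=0$, integrate by parts. For $\ep>0$, the kernel $\nabla G_\ep$ is odd, so the substitution $(x,y)\mapsto(x-y,-y)$ gives
\[
\langle V\cdot\nabla p_\ep h,h\rangle_0=\frac12\int_{\R^d}\int_\T(V(x)-V(x-y))\cdot\nabla G_\ep(y)\,h(x-y)h(x)\,dx\,dy.
\]
We conclude by the Cauchy--Schwarz inequality, since $\int|y||\nabla G_\ep(y)|\,dy=d$.
\end{proof}

\begin{lem}\label{resolvent}
Let real functions $a_0,m_0$ and a real vector field $V$ range over bounded subsets of $C^\infty(\T)$, with $a_0\ge c>0$. Put $R=(I-\eta L_{a_0})^{-1}$. There exist $\eta_1\in(0,1]$ and $C>0$ such that, for $\eta\le\eta_1$, $\ep\in(0,1]$ and $0\le k\le s$,
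\begin{align}
\|Rh\|_k+\sqrt\eta\,\|Rh\|_{k+1}+\eta\|Rh\|_{k+2}&\le C\|h\|_k,\label{R1}\\
|\langle m_0R(V\cdot\nabla p_\ep r),r\rangle_s|&\le C\|r\|_s^2.\label{R2}
\end{align}
\end{lem}
\begin{proof}
Put $v=Rh$, and take the $H^k$-product of its equation with $v$. By the Leibniz rule,
\[
\|v\|_k^2+c\eta\|\nabla v\|_k^2\le\|h\|_k\|v\|_k+C\eta\|v\|_k\|\nabla v\|_k.
\]
For small $\eta$, the last term can be absorbed, which bounds the first two terms of \eqref{R1}. The third is then bounded by using $\eta\Delta v=(v-h-\eta\nabla a_0\cdot\nabla v)/a_0$.

For \eqref{R2}, we use the pseudodifferential calculus on the torus \cite[Chapter 4]{RT}. Let $\mathsf S^j$ be the class of symbols with $|\partial_x^\alpha\partial_\zeta^\beta\sigma|\le C_{\alpha\beta}\langle\zeta\rangle^{j-|\beta|}$, where $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Operators with symbols in $\mathsf S^j$ map $H^{k+j}$ to $H^k$. Up to terms of one order lower, composition corresponds to the product of symbols and taking adjoints to complex conjugation. All these statements are uniform over bounded sets of symbols.

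Let $P$ be the operator with symbol $\sigma(x,\zeta)=(1+\eta a_0(x)|\zeta|^2)^{-1}$. We have
\[
|\partial_x^\alpha\partial_\zeta^\beta\sigma|\le C_{\alpha\beta}\,\eta^{|\beta|/2}\langle\sqrt\eta\,\zeta\rangle^{-2-|\beta|},\qquad\sqrt\eta\,\langle\zeta\rangle\le\langle\sqrt\eta\,\zeta\rangle.
\]
Thus $\sigma$ is bounded in $\mathsf S^0$ and $\eta\sigma$ is bounded in $\mathsf S^{-2}$, uniformly in $\eta\le1$. In the same way, $e^{-\ep|\zeta|^2}$ is bounded in $\mathsf S^0$ uniformly in $\ep\le1$. A direct computation gives $(I-\eta L_{a_0})P=I+E$, where $E$ has the symbol
\[
-\eta\big(i\zeta\cdot(2a_0\nabla_x\sigma+\sigma\nabla a_0)+L_{a_0}\sigma\big).
\]
This symbol is bounded in $\mathsf S^{-1}$. Since $R-P=-RE$, \eqref{R1} yields
\[
\|(R-P)(V\cdot\nabla p_\ep r)\|_s\le C\|V\cdot\nabla p_\ep r\|_{s-1}\le C\|r\|_s.
\]

It remains to consider $Kr=m_0P(V\cdot\nabla p_\ep r)$. Up to a bounded family in $\mathsf S^0$, the symbol of $K$ is $i\,m_0\sigma\,(V\cdot\zeta)e^{-\ep|\zeta|^2}$. This is bounded in $\mathsf S^1$ and purely imaginary. Hence $K+K^*$ is uniformly bounded on $L^2$, and $[\partial^\alpha,K]\colon H^s\to L^2$ is uniformly bounded for $|\alpha|\le s$. Summing
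\[
\langle\partial^\alpha Kr,\partial^\alpha r\rangle_0=\tfrac12\langle(K+K^*)\partial^\alpha r,\partial^\alpha r\rangle_0+\langle[\partial^\alpha,K]r,\partial^\alpha r\rangle_0
\]
over $|\alpha|\le s$, we obtain \eqref{R2}.
\end{proof}

\begin{thm}\label{uniform}
Let $D$ be a box. Assume that $\bar\mu$ has a density whose even extension to $\T$ is smooth and strictly positive, for example the uniform density. Then $\mu_t$ and $\mu^\eta_t$ have smooth densities $\rho_t$ and $\rho^\eta_t$. For each $T>0$ and each integer $s>\frac d2+1$, there exist $A,\eta_0>0$, depending on $T,s,\bar\mu$ but not on $\ep$, such that
\[
\cW_\infty(\mu_t,\mu^\eta_t)+\|\rho^\eta_t-\rho_t\|_{H^s(D)}\le A\eta t
\]
for all $\eta\in(0,\eta_0]$, $\ep\in(0,1]$ and $t\in[0,T]$.
\end{thm}
\begin{proof}
For fixed $\eta$ and $\ep$, both velocity fields are continuous in time and bounded in every $C^k(\T)$, by elliptic regularity. Their flows commute with the reflections. So the extended densities are positive, belong to $C^1([0,T];C^k(\T))$ for every $k$, and solve \eqref{flows} on $\T$. Omitting $t$, we set
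\[
r=\rho^\eta-\rho,\qquad a=p_\ep\rho^\eta,\qquad a_0=p_\ep\rho,\qquad b=a-a_0=p_\ep r,\qquad m=\frac{\rho^\eta}a,\qquad m_0=\frac\rho{a_0},
\]
\[
S=S[\mu^\eta],\qquad S_0=S[\mu],\qquad U=S^\eta[\mu^\eta],\qquad q=\frac{U-S}\eta=L_aU,\qquad q_0=L_{a_0}S_0.
\]
Constants below may depend on $T,s$ and $\bar\mu$. By \eqref{Sbound}, the functions $\rho,a_0,m_0,S,S_0,q_0$ are bounded in $C^\infty(\T)$, and $a_0\ge c>0$, uniformly in $t,\eta,\ep$. Also, $\|S-S_0\|_k\le C_k\|r\|_0$ for every $k$.

Let $[0,T_*]$ be the maximal subinterval of $[0,T]$ starting at $0$ on which
\begin{equation}\label{boot}
\|r\|_s\le\sqrt\eta.
\end{equation}
We work on this interval and decrease $\eta_0$ when necessary. Then $a\ge c/2$ and $\|1/a\|_s\le C$. Since $m-m_0=(r-m_0b)/a$, we have
\begin{equation}\label{mbound}
\|m\|_s\le C,\qquad\|m-m_0\|_s\le C\|r\|_s.
\end{equation}

First we estimate the filter. From $q=L_aS+\eta L_aq$, we obtain
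\begin{equation}\label{qeq}
(I-\eta L_{a_0})(q-q_0)=\nabla S\cdot\nabla b+h+\eta\dv(b\nabla q),
\end{equation}
where
\[
h=\eta L_{a_0}q_0+L_{a_0}(S-S_0)+b\Delta S,\qquad\|h\|_s\le C(\eta+\|r\|_s).
\]
With $R=(I-\eta L_{a_0})^{-1}$, this reads
\begin{equation}\label{qsplit}
q-q_0=R(\nabla S\cdot\nabla b)+E_1,\qquad E_1=Rh+\eta R\dv(b\nabla q).
\end{equation}
Applying \eqref{R1} with $k=s-1$, $k=s$ and $k=s-2$, we get
\begin{align*}
\|R(\nabla S\cdot\nabla b)\|_s&\le C\eta^{-1/2}\|r\|_s,\\
\|E_1\|_s&\le C(\|h\|_s+\|b\nabla q\|_{s-1})\le C(\eta+\|r\|_s+\|r\|_s\|q\|_s).
\end{align*}
By \eqref{boot}, it follows that $\|q\|_s\le C+C\sqrt\eta\,\|q\|_s$. Hence
\begin{equation}\label{qbound}
\|q\|_s\le C,\qquad\|E_1\|_s\le C(\eta+\|r\|_s).
\end{equation}
Applying \eqref{R1} with $k=s-1$ directly to \eqref{qeq}, we also get
\[
\eta\|q\|_{s+1}\le C(\eta+\|r\|_s)+C\|r\|_s\,\eta\|q\|_{s+1}.
\]
The last term can be absorbed by \eqref{boot}. Since $U-S_0=\eta q+(S-S_0)$, we conclude that
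\begin{equation}\label{Ubound}
\|\nabla U-\nabla S_0\|_s\le C(\eta+\|r\|_s),\qquad\|\nabla U\|_s\le C.
\end{equation}

Next we estimate $r$. We eliminate the Laplacians from \eqref{flows} by means of $a\Delta U=q-\nabla a\cdot\nabla U$ and the corresponding identity for $S_0$. This gives
\begin{align*}
\partial_t\rho^\eta&=\nabla U\cdot\nabla\rho^\eta-m\nabla U\cdot\nabla a+mq,\\
\partial_t\rho&=\nabla S_0\cdot\nabla\rho-m_0\nabla S_0\cdot\nabla a_0+m_0q_0.
\end{align*}
Subtracting and using \eqref{qsplit}, we find
\begin{equation}\label{req}
\partial_tr=\nabla U\cdot\nabla r-m\nabla U\cdot\nabla p_\ep r+m_0R(\nabla S\cdot\nabla p_\ep r)+E_2,
\end{equation}
where
\[
E_2=(\nabla U-\nabla S_0)\cdot\nabla\rho-(m\nabla U-m_0\nabla S_0)\cdot\nabla a_0+(m-m_0)q+m_0E_1.
\]
By \eqref{mbound}, \eqref{qbound} and \eqref{Ubound}, $\|E_2\|_s\le C(\eta+\|r\|_s)$.

Take the $H^s$-product of \eqref{req} with $r$. Lemma \ref{transport} applies to the first two terms, because $\nabla U$ and $m\nabla U$ are bounded in $H^s$. Estimate \eqref{R2} applies to the third. Therefore
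\[
\frac d{dt}\|r\|_s^2\le C\|r\|_s(\|r\|_s+\eta).
\]
Since $r$ vanishes at $t=0$, Gronwall's inequality gives $\|r\|_s\le C\eta t$ on $[0,T_*]$, with $C$ independent of $T_*$. For small $\eta_0$, this is at most $\frac12\sqrt\eta$. Hence $T_*=T$ by continuity, and the Sobolev estimate is proved.

Finally, \eqref{qbound} gives $\|\nabla w[\mu^\eta_t]\|_\infty=\eta\|\nabla q\|_\infty\le C\eta$ on $[0,T]$. The estimate for $\cW_\infty$ now follows from \eqref{stab}.
\end{proof}

\begin{rem}
The order $\eta$ in Theorem \ref{uniform} is optimal by Theorem \ref{lowerfixed} and Example \ref{example}. Some restriction on $\bar\mu$ is necessary by Theorem \ref{lower}. The proof relies on reflection, and we leave open whether Theorem \ref{uniform} extends to domains with curved boundary.
\end{rem}

\end{document}
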